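# Differentially Private Submodular Maximization: A Short Analysis of Subsample-Greedy

Claude

*Autonomous unpublished manuscript*

## Abstract

Why does greedy selection from a random sample work for a submodular function that is not monotone? Mitrovic, Bun, Krause and Karbasi proved that their differentially private Subsample-Greedy algorithm has approximation ratio $\frac1e(1-\frac1e)$, and ratio $0.468$ for monotone objectives, up to an additive error due to privacy. Their analysis, like later work on stochastic greedy, relies on a lemma about submodular functions of correlated random sets.

We give a proof that does not need this lemma. We bound the largest weight in a random sample from below and from above, and the two bounds control what a round gains and what it destroys. Both guarantees then follow from one sum. The same sum improves the non-monotone ratio from $0.232$ to $0.279$.

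## 1 Introduction

Submodular functions are the set functions with diminishing returns: an element is worth less when it joins a larger set. They are often used to score summaries of data, such as a short list of features extracted from medical records. When the records are sensitive, the chosen summary should reveal little about any one of them. This leads to the following task.

**Problem 1.1.** *A dataset $D$ determines a non-negative submodular function $f_D$ on the subsets of $V$. Subject to differential privacy, select at most $k$ elements whose value is comparable to $\mathrm{OPT}=\max_{|S|\le k}f_D(S)$.*

Gupta et al. (2010) treated monotone objectives that decompose over individuals. Mitrovic et al. (2017) allowed any objective of low sensitivity. Their main result (Theorem 4.1 of the full version) covers non-monotone objectives while computing only $|V|$ marginal gains. We give a simpler proof of that theorem, for the same algorithm.

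### 1.1 The greedy approach

Let $O$ be an optimal set and $S_i$ the solution after $i$ rounds. Greedy analyses, going back to Nemhauser et al. (1978), show that each round closes part of the gap between $f(S_i)$ and $f(S_i\cup O)$. Without monotonicity, the target $f(S_i\cup O)$ can itself fall. A proof must therefore bound both the *gain* of the solution and the *loss* of the target.

For the gain, Mitrovic et al. sort the ground set, find the distribution of the best rank in the sample, and apply Chebyshev's sum inequality. For the loss, they bound the probability that each element has entered $S_i$ and appeal to a *sampling lemma* (Feige et al., 2007; Buchbinder et al., 2014). In the form required, it says that $\mathbb E[g(A)]\ge(1-q)g(\emptyset)$ whenever $g$ is non-negative and submodular and the random set $A$ contains each element with probability at most $q$, with arbitrary correlations. Its proof orders the elements by inclusion probability and sums by parts along the resulting chain.

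The simplest earlier analysis we know for an algorithm of this type is that of Sakaue (2020). It concerns a close non-private variant, and reaches a ratio near $1/4$ with about $|V|\ln 2$ queries. It bounds the gain using a lemma of Mirzasoleiman et al. (2015), but bounds the loss again through inclusion probabilities and the sampling lemma. A different selection rule, with larger samples, reaches ratios near $1/e$ (Buchbinder et al., 2017).

### 1.2 Our contributions

Table 1 compares the three analyses.

| | Mitrovic et al. (2017) | Sakaue (2020) | This paper |
|---|---|---|---|
| Gain | Rank distribution, Chebyshev's sum inequality | Extension of a lemma of Mirzasoleiman et al. | Claim 3.3(a) |
| Loss | Inclusion probabilities, sampling lemma | Inclusion probabilities, sampling lemma | Claim 3.3(b): a maximum is at most a sum |
| Monotone and general cases | Two recurrences | Two recurrences | One sum |

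*Table 1: Ingredients of the utility proofs.*

**No sampling lemma.** Call an element harmful if adding it lowers the current target. By submodularity and non-negativity, the harm of all elements of $V$ adds up to at most the value of the target. In expectation, a sample contains a $1/k$ fraction of this total. We can therefore charge the algorithm for *every harmful element in its sample*, whichever element it selects. We never need to study the distribution of $S_i$.

**A better constant.** Our final sum gives the ratio $0.279$ after one application of the AM–GM inequality (Section 3.2). This uses slack that is also present, but discarded, in the earlier recurrences.

**Sources of the ideas.** Claim 3.3(a) is the symmetry argument of Mirzasoleiman et al. (2015), with padding in place of a concavity estimate. A round-by-round loss bound is known for the Random Greedy algorithm of Buchbinder et al. (2014); see Chen et al. (2024, Section 2.2). That argument averages over a fixed set of $k$ equally likely choices. Summing over the harmful elements instead lets us handle an arbitrary choice from the sample. The bound on total harm is itself known, and appears for example in Vondrák's (2010) note on concentration. Our contribution is to combine these observations into a complete short proof.

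## 2 Preliminaries

For a function $f$ on the subsets of a finite set $V$, write $S+v=S\cup\{v\}$ and $f_S(v)=f(S+v)-f(S)$. In particular, $f_S(v)=0$ for $v\in S$.

**Definition 2.1.** The function $f$ is *submodular* if $f_S(v)\ge f_T(v)$ whenever $S\subseteq T$ and $v\notin T$. It is *monotone* if every $f_S(v)$ is non-negative.

Adding the elements of a set $A$ to $S$ one at a time gives the only consequence of submodularity that we use:

$$\sum_{v\in A}f_S(v)\ \ge\ f(S\cup A)-f(S).\tag{1}$$

**Definition 2.2** (Dwork et al., 2006)**.** Two datasets are *neighbors* if they differ in at most one record. An algorithm $\mathcal A$ is *$(\varepsilon,\delta)$-differentially private* if $\Pr[\mathcal A(D)\in E]\le e^{\varepsilon}\Pr[\mathcal A(D')\in E]+\delta$ for all neighbors $D,D'$ and all sets $E$ of outputs.

We say that $f_D$ has *sensitivity* $\lambda>0$ if $|f_D(S)-f_{D'}(S)|\le\lambda$ for all neighbors $D,D'$ and all $|S|\le k$.

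**Composition.** We quote one standard result, which is used only for privacy.

**Theorem 2.3** (Dwork et al., 2010; Bun & Steinke, 2016)**.** *An adaptive sequence of $k$ algorithms, each $(\varepsilon_0,0)$-differentially private, is $(k\varepsilon_0,0)$-differentially private. For each $\delta\in(0,1)$, it is also $(\varepsilon,\delta)$-differentially private with $\varepsilon=k\varepsilon_0^2/2+\varepsilon_0\sqrt{2k\ln(1/\delta)}$.*

**The exponential mechanism.** Let $C$ be a finite set of candidates with scores $q(v)$, each of which changes by at most $\lambda$ between neighbors. Put $\tau=2\lambda/\varepsilon_0$. The exponential mechanism, EM, returns $v$ with probability $\pi(v)=e^{q(v)/\tau}/Z$, where $Z=\sum_{u\in C}e^{q(u)/\tau}$.

**Proposition 2.4** (McSherry & Talwar, 2007; Bassily et al., 2016)**.** *EM is $(\varepsilon_0,0)$-differentially private, and its expected score is at least $\max_C q-\tau\ln|C|$.*

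*Proof.* Passing to a neighbor changes the numerator and the denominator of $\pi(v)$ by a factor of at most $e^{\varepsilon_0/2}$ each. For the second statement, average the identity $q(v)=\tau\ln Z-\tau\ln(1/\pi(v))$ over $\pi$. We have $\tau\ln Z\ge\max_C q$, and the entropy of $\pi$ is at most $\ln|C|$. □

## 3 Non-Monotone Submodular Maximization

As in Mitrovic et al., we take $V$ to be padded with dummy elements, which never affect $f_D$, so that $|V|$ is a positive multiple of $k$. One further dummy $\bot\notin V$ lets the algorithm skip a round. (They draw this dummy from a pool of $k$ interchangeable ones, which gives the same output distribution.)

> **Algorithm 1** Subsample-Greedy (Mitrovic et al., 2017, Algorithm 4)
>
> **Input:** Objective $f_D$, size bound $k$, privacy parameter $\varepsilon_0$
>
> **Output:** A set of at most $k$ elements
>
> 1. Set $S_0=\emptyset$.
> 2. For $i=1,\dots,k$:
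>    - Draw a fresh uniformly random set $R_i\subseteq V$ of size $|V|/k$.
>    - Choose $v_i\in R_i+\bot$ by EM with scores $q(v)=f_D(S_{i-1}+v)$.
>    - Set $S_i=S_{i-1}+v_i$.
> 3. Output the non-dummy elements of $S_k$.

Scoring by marginal gains, as in the original description, shifts all scores equally and so leaves the distribution $\pi$ unchanged.

**Theorem 3.1** (Mitrovic et al., 2017, Theorem 4.1)**.** *Let $f_D$ be non-negative and submodular, with sensitivity $\lambda$. Then Algorithm 1 has both privacy guarantees of Theorem 2.3, and for every $D$,*

$$\mathbb E[f_D(S_k)]\ \ge\ \frac1e\Big(1-\frac1e\Big)\mathrm{OPT}-\frac{2\lambda k\ln|V|}{\varepsilon_0}.$$

*If $f_D$ is also monotone, then*

$$\mathbb E[f_D(S_k)]\ \ge\ \Big(1-e^{-(1-1/e)}\Big)\mathrm{OPT}-\frac{2\lambda k\ln|V|}{\varepsilon_0}.$$

This statement makes two conventions of the original explicit. First, the parameter printed there as $\varepsilon$ in the error term is the per-round parameter $\varepsilon_0$, as its proof and Table 1 of that paper show. Second, non-negativity is implicit there. It is needed for the sampling lemma, and the statement fails without it, for instance for the constant function $-1$.

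The proof also gives the non-private form of the result.

**Corollary 3.2.** *If EM is replaced by exact maximization over $R_i+\bot$, both utility bounds hold with no additive error.*

### 3.1 Proof of Theorem 3.1

Everything we need to know about the sample is contained in one claim, which does not involve submodularity. Put $p=(1-1/e)/k$.

**Claim 3.3.** *Let $w$ assign real weights to $V+\bot$, with $w(\bot)=0$. Let $R\subseteq V$ be a uniformly random set of size $|V|/k$, and let $M=\max_{v\in R+\bot}w(v)$. Then:*

*(a) $\mathbb E[M]\ge p\sum_{v\in A}w(v)$ for every $A\subseteq V$ with $|A|\le k$.*

*(b) $\mathbb E[M]\le\frac1k\sum_{v\in P}w(v)$, where $P=\{v\in V:w(v)>0\}$.*

*Proof.* (a) Extend $A$ to a set $K\subseteq V$ of size $k$, and draw $R$ one element at a time. All draws miss $K$ with probability at most $(1-k/|V|)^{|V|/k}\le1/e$. By symmetry, each $v\in K$ is therefore the first element of $K$ to be drawn with probability at least $p$. These events are disjoint and $M\ge0$, so

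$$\mathbb E[M]\ \ge\ p\sum_{v\in K}\max\{w(v),0\}\ \ge\ p\sum_{v\in A}w(v).$$

(b) We have $M\le\sum_{v\in R\cap P}w(v)$, and each element lies in $R$ with probability $1/k$. □

*Proof of Theorem 3.1.* Given $S_{i-1}$ and the sample $R_i$, which is drawn independently of $D$, round $i$ is one run of EM. Privacy follows from Proposition 2.4 and Theorem 2.3.

For utility, write $f=f_D$ and fix an optimal set $O$. By Proposition 2.4, each selection falls short of the best candidate by at most $\alpha=\tau\ln(|V|/k+1)$ in expectation. Condition on the first $i$ rounds, where $0\le i<k$, and put $S=S_i$ and $T=S_i\cup O$.

*Gain.* Claim 3.3(a) with $w=f_S$, followed by (1), gives

$$\mathbb E[f_S(v_{i+1})]\ \ge\ p\sum_{v\in O}f_S(v)-\alpha\ \ge\ p\big(f(T)-f(S)\big)-\alpha.\tag{2}$$

*Loss.* Now take $w=-f_T$. Whichever candidate is selected, $w(v_{i+1})\le M$. So Claim 3.3(b), followed by (1) and $f\ge0$, gives

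$$\mathbb E[f_T(v_{i+1})]\ \ge\ \frac1k\sum_{v\in P}f_T(v)\ \ge\ \frac{f(T\cup P)-f(T)}{k}\ \ge\ -\frac{f(T)}k.\tag{3}$$

*Summing over the rounds.* Remove the conditioning, and let $a_i=\mathbb E[f(S_i)]$ and $b_i=\mathbb E[f(S_i\cup O)]$. Inequality (2) says that $a_{i+1}\ge(1-p)a_i+pb_i-\alpha$. Since $a_0\ge0$,

$$a_k\ \ge\ p\sum_{i=0}^{k-1}(1-p)^{k-1-i}\,b_i\ -\ k\alpha.\tag{4}$$

Inequality (3) says that $b_{i+1}\ge(1-1/k)b_i$, so $b_i\ge(1-1/k)^i\,\mathrm{OPT}$, with $0^0=1$. As $p\le1/k$, each of the $k$ summands in (4) is at least $(1-1/k)^{k-1}\mathrm{OPT}\ge\mathrm{OPT}/e$. Hence

$$a_k\ \ge\ \frac1e\Big(1-\frac1e\Big)\mathrm{OPT}-k\alpha.$$

If $f$ is monotone, then $b_i\ge\mathrm{OPT}$, and summing the geometric series in (4) gives

$$a_k\ \ge\ \big(1-(1-p)^k\big)\mathrm{OPT}-k\alpha\ \ge\ \Big(1-e^{-(1-1/e)}\Big)\mathrm{OPT}-k\alpha.$$

*The error term.* For $k\ge2$ we have $|V|/k+1\le|V|$, so $k\alpha$ is at most the stated error. For $k=1$ the candidates represent all feasible sets, and we check the stronger bound $a_1\ge\mathrm{OPT}/2-\tau\ln|V|$. If $|V|=1$, EM takes the better of two candidates with probability at least $1/2$. Otherwise, average the bounds $a_1\ge0$ and $a_1\ge\mathrm{OPT}-\alpha\ge\mathrm{OPT}-2\tau\ln|V|$. □

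Exact maximization satisfies (2) with $\alpha=0$, and (3) holds for every selection rule. This proves Corollary 3.2.

### 3.2 A better constant

Above, we bounded all the summands of (4) by the same worst-case value. Their geometric mean does better.

**Proposition 3.4.** *Let $c=1-1/e$. In Theorem 3.1 and Corollary 3.2, the ratio $c/e$ can be replaced by $c\,e^{-(1+c)/2}>0.279$.*

*Proof.* For $k=1$ we have already obtained a ratio of at least $1/2$, so let $k\ge2$. For $x\in[0,1]$,

$$\Big(1-\frac xk\Big)^{k-1}=\Big(1+\frac{x}{k-x}\Big)^{-(k-1)}\ \ge\ e^{-x}.$$

Apply the AM–GM inequality, and then this bound with $x=c$ and $x=1$:

$$p\sum_{i=0}^{k-1}\Big(1-\frac ck\Big)^{k-1-i}\Big(1-\frac1k\Big)^i\ \ge\ c\left[\Big(1-\frac ck\Big)\Big(1-\frac1k\Big)\right]^{(k-1)/2}\ \ge\ c\,e^{-(1+c)/2}.$$

Combining this with (4) and $b_i\ge(1-1/k)^i\,\mathrm{OPT}$ proves the claim. □

## 4 Conclusion

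Both guarantees of Subsample-Greedy follow from two applications of inequality (1): one to the optimal set and one to the set of harmful elements. The second application does not depend on how an element is chosen from the sample. This explains why the algorithm tolerates privacy so well: noise in the selection affects the bound on the gain, while the protection against non-monotonicity comes from the sample alone.
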